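\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Me}{\mathbb{M}_\eta}
\newcommand{\Se}{\mathcal{S}_\eta}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\B}{\mathbb{B}}

\title{Uncertainty Thresholds for\\Risk-Aware Control of Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how unstable a nonlinear system can be before multiplicative actuator noise defeats every controller. The state is fully observed, the input enters linearly through a random gain, and instability is measured by the factor $M$ by which the drift expands volume. For independent, uniformly distributed, positive channel gains and fewer inputs than states, we find the exact threshold on $M$ for bounding the $p$th moment of an $n$-dimensional state. Its logarithm is the sum of the scalar control capacities of order $p/n$. Above it no system can be stabilized, and below it some bi-Lipschitz system can. For Gaussian gains the formula is asymptotically exact as the noise vanishes. If instead two or more inputs share one almost surely nonzero gain with a finite $p$th moment, the threshold is infinite. For a fully actuated model with a shared uniform gain and additive noise, the least risk-aware quadratic cost over quasi-cone-bounded systems is $e^{\Theta(M)}$ in dimension two and superpolynomial in dimension three. Superpolynomial growth in all dimensions follows from the Kakeya maximal conjecture and implies the Kakeya conjecture for Minkowski dimension.
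\end{abstract}

\section{Introduction}

When the gain of an actuator is random, every corrective action injects noise in proportion to its size. A sufficiently unstable system may then be impossible to regulate, even with perfect state measurements. Where this happens depends on how outcomes are weighted: a controller can keep the mean of the state bounded while its variance diverges. Risk-aware criteria give extra weight to large deviations, so a basic question for them is whether any controller achieves a bounded cost. We use the order $p$ of a moment of the state to indicate the level of risk-awareness.

For linear systems and $p=2$, the answer is the \emph{uncertainty threshold principle} \cite{athans}. With one input whose gain has mean one and variance $s^2$, the product of the moduli of the unstable eigenvalues must be below $(1+s^{-2})^{1/2}$ \cite{elia}. With independent channels, the product of these numbers is the largest instability that can be tolerated \cite{xiao}. For scalar linear systems, Ranade and Sahai \cite{ranade} found the threshold for every moment order and named its logarithm the \emph{control capacity}. An extension to a class of linear vector systems appears in \cite{arya}.

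Less is known for nonlinear systems. Patel and Chapman \cite{patel} consider systems with multiplicative and additive noise whose nonlinearities are \emph{quasi-cone-bounded}, which amounts to having at most linear growth. They derive a Riccati-like controller and an upper bound on a cost that includes the variance penalty of \cite{fujimoto}. When this bound grows rapidly with the horizon, it does not reveal whether the controller or the system is responsible. Existing limitations address other questions. Vaidya and Elia \cite{vaidya} relate Lyapunov exponents to mean-square exponential \emph{incremental} stabilization, which requires trajectories to approach one another. Volume-growth arguments for control over communication channels, as in \cite{kawan}, limit what the controller can learn about the state, whereas here the state is known exactly. To our knowledge, no sharp threshold is available for bounded moments of nonlinear systems under arbitrary controllers.

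In this article, we derive such thresholds for systems in which the input enters linearly. The role of the eigenvalues is taken by the factor $M$ by which the drift expands volume. The threshold $M_p^*$ is a property of the actuator and the state dimension $n$. Above it, no drift and no controller give a bounded $p$th moment. Below it, some drift and controller do. It is not a sufficient condition for a given drift.

\textbf{Contribution.} We bound $M_p^*$ from above and below by best constants in a maximal inequality (Propositions~\ref{prop:converse} and~\ref{prop:construct}). This leads to three results, of which the first two assume fewer inputs than states.
\begin{enumerate}
\item[(a)] \emph{Independent gains:} For positive uniform gains, $\log M_p^*$ is exactly the sum of the scalar control capacities of order $p/n$. For symmetric unimodal noise with all moments finite, $M_p^*$ is finite and the formula is asymptotically exact for small noise (Theorem~\ref{thm:independent}).
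\item[(b)] \emph{Shared gain:} If there are at least two inputs and all are multiplied by one gain $\beta$ with a finite $p$th moment, then $M_p^*=\Pp(\beta=0)^{-n/p}$ (Theorem~\ref{thm:shared}). Thus the uncertainty threshold principle fails for nonlinear systems with a shared Gaussian or uniform gain.
\item[(c)] \emph{Cost:} In a fully actuated model with a shared uniform gain and uniform additive noise, the least long-run risk-aware cost is $e^{\Theta(M)}$ for $n=2$ and superpolynomial in $M$ for $n=3$. Superpolynomial growth for every $n$ lies between two forms of the Kakeya conjecture (Theorem~\ref{thm:cost}).
\end{enumerate}
The proof of (a) adapts the covering argument of Grafakos and Montgomery-Smith \cite{grafakos}. The proofs of (b) and (c) use Nikodym sets and known Kakeya-type estimates, including the theorem of Wang and Zahl \cite{wangzahl}. We prove no new Kakeya estimate.

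\textbf{Organization.} Section~\ref{sec:model} states the model. Section~\ref{sec:gain} proves a limitation for all systems, and Section~\ref{sec:construct} constructs systems that approach it. Sections~\ref{sec:independent} and~\ref{sec:shared} evaluate the threshold, and Section~\ref{sec:cost} studies the cost. Sections~\ref{sec:example} and~\ref{sec:conclusion} give an example and open questions. The Appendix states the existing results that we use (Lemmas~\ref{lem:vc}--\ref{lem:wz}).

\textbf{Notation.} $\|\cdot\|$ is the Euclidean or induced norm, $\B_R$ is the closed ball of radius $R$ about the origin, and $|E|$ is the Lebesgue measure of a set $E$. Integrals are with respect to Lebesgue measure. The positive constants $c$ and $C$ may change between occurrences. Unless stated otherwise, $\eta\in(-1,0)\cup(0,\infty)$. For a real random variable $X$, let $\|X\|_\eta\triangleq(\E|X|^\eta)^{1/\eta}$ and $\|X\|_0\triangleq\exp\E\log|X|$. For a random variable $X\in[0,\infty]$, let
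\[
\Me(X)\triangleq\bigl(\E X^{-\eta}\bigr)^{-1/\eta},
\]
with $1/0=\infty$ and $1/\infty=0$. This mean is monotone and homogeneous, it can be computed by iterated conditioning, and $\Me(X)\le\E X$ by Jensen's inequality.

\section{Model and Problem}\label{sec:model}

Consider a system with state $x_t\in\R^n$ and input $u_t\in\R^m$,
\begin{equation}\label{eq:system}
x_{t+1}=f_t(x_t)+\tilde A_tx_t+\begin{bmatrix}G_t\\0\end{bmatrix}u_t+v_t,\qquad t=0,1,\dots
\end{equation}
Each $f_t$ is Borel, $\tilde A_t$ is a random matrix, and $v_t$ is a random vector. The gain $G_t$ is a random $r\times m$ matrix, where $1\le r\le n$ is the number of directly actuated coordinates. This is the model of \cite{patel} when the input enters linearly, with the mean and the fluctuation of the input matrix combined in $G_t$.

A Borel map $F:\R^n\to\R^n$ is called \emph{$M$-expanding} if $|F^{-1}(E)|\le|E|/M$ for every Borel set $E$. Equivalently, $\int g\circ F\le M^{-1}\int g$ for every Borel $g\ge0$. An injective $C^1$ map with $|\det DF|\ge M$ is an example. Continuity is not required.

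\begin{assum}[Initial State, Disturbances]\label{as:noise}
The state $x_0$, the gains $G_t$, and the pairs $(\tilde A_t,v_t)$ are mutually independent. Each $G_t$ has the law of a fixed random matrix $G$. The state $x_0$ has a density bounded by some $D<\infty$.
\end{assum}

\begin{assum}[Instability]\label{as:expand}
For each $t$, the map $x\mapsto f_t(x)+\tilde A_tx$ is almost surely $M$-expanding.
\end{assum}

\begin{assum}[Controls]\label{as:control}
Each $u_t$ is a Borel function of $x_0,\dots,x_t$ and of a random seed that is independent of $x_0$ and the disturbances.
\end{assum}

The controller may depend on the functions $f_t$ and on all noise distributions. Fix $n$, the law of $G$, and $p>0$. The \emph{uncertainty threshold} is
\[
M_p^*\triangleq\sup\Bigl\{M:\ \sup_t\E\|x_t\|^p<\infty\text{ for some system and controller satisfying Assumptions \ref{as:noise}--\ref{as:control}}\Bigr\}.
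\]
The definition allows any growth of $f_t$. The systems that we construct are Lipschitz and vanish at the origin, so our bounds on $M_p^*$ also hold if the supremum is restricted to the cone-bounded or quasi-cone-bounded classes of \cite{patel}.

\section{Volume Gain of an Actuator}\label{sec:gain}

For a Borel function $g:\R^r\to[0,\infty]$, define
\[
\Se g(y)\triangleq\sup_{u\in\R^m}\Me\bigl(g(y+Gu)\bigr).
\]
For $\eta>0$, this is one Bellman step for the cost $g^{-\eta}$. It is a relative of the minimal operator of \cite{cruzuribe}. For $\eta<0$, it is a power of a maximal operator. The \emph{volume gain} of $G$ is
\[
\Gamma_\eta(G)\triangleq\sup\Bigl\{\textstyle\int\Se g\,\big/\int g\ :\ 0<\int g<\infty\Bigr\}\in[1,\infty].
\]
The set $\{\Se g>\lambda\}$ is a projection of a Borel set, so $\Se g$ is Lebesgue measurable. It therefore has a Borel majorant with the same integral, which we use whenever operators are composed. If $\Gamma_\eta(G)<\infty$, then $\int\Se g\le\Gamma_\eta(G)\int g$ also holds when $\int g=0$, by monotonicity. By Fubini's theorem, it holds on $\R^n$ when $\Se$ acts on the first $r$ variables.

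\begin{prop}\label{prop:converse}
Let Assumptions \ref{as:noise}--\ref{as:control} hold, and let $\Gamma\triangleq\Gamma_\eta(G)$ be finite. For every $T$ and every integrable Borel $g:\R^n\to[0,\infty]$,
\begin{equation}\label{eq:converse}
\Me\bigl(g(x_T)\bigr)\le D\,(\Gamma/M)^T\textstyle\int g.
\end{equation}
Suppose also that $M>\Gamma$. If $\eta>0$, then $\E\|x_T\|^p$ grows at least exponentially for every $p>n\eta$. If $\eta<0$, then $\Pp(x_T\in\B_R)$ decays exponentially for every $R$.
\end{prop}

\begin{proof}
Let $F_t(x)\triangleq f_t(x)+\tilde A_tx+v_t$ and $g_T\triangleq g$. Given $g_{t+1}$, let $\hat g_{t+1}$ be a Borel majorant of $\Se g_{t+1}$ with the same integral, and set $g_t(x)\triangleq\E\,\hat g_{t+1}(F_t(x))$. Since $F_t$ is almost surely $M$-expanding, $\int g_t\le(\Gamma/M)\int g_{t+1}$. Moreover,
\[
\Me\bigl(g_{t+1}(x_{t+1})\bigr)\le\Me\bigl(\hat g_{t+1}(F_t(x_t))\bigr)\le\Me\bigl(g_t(x_t)\bigr).
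\]
The first inequality follows by conditioning on $(x_t,u_t,\tilde A_t,v_t)$, which is independent of $G_t$. The second follows by conditioning on $x_t$ and using $\Me\le\E$. Since $\Me(g_0(x_0))\le D\int g_0$, we obtain \eqref{eq:converse}. For the last two claims, take $g(x)=(1+\|x\|)^{-p/\eta}$ and $g=1_{\B_R}$, respectively.
\end{proof}

\section{Stabilizable Cone-Bounded Systems}\label{sec:construct}

Next, we turn any function that nearly attains the volume gain into a stabilizable system. The function may be very irregular, yet the resulting drift is bi-Lipschitz.

\begin{prop}\label{prop:construct}
Let $n>r$, $p>0$, $\E\|G\|^p<\infty$, and $0<M<\Gamma_{p/n}(G)$. There exist a bi-Lipschitz bijection $f$ of $\R^n$ and a Borel state feedback with $\|u_t\|\le C\|x_t\|$ that have the following properties. The map $f$ is positively homogeneous, and away from the origin it is smooth with $|\det Df|=M$. With $f_t=f$ and $\tilde A_t=0$, we have $\sup_t\E\|x_t\|^p<\infty$ whenever Assumption~\ref{as:noise} holds and $x_0,v_0,v_1,\dots$ have uniformly bounded $p$th moments.
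\end{prop}

\begin{proof}
Let $\eta\triangleq p/n$, and choose $g$ with $0<M\int g<\int\Se g$.

\emph{Part 1 (a continuous test function).} Given $\varepsilon>0$, Lemma~\ref{lem:vc} provides continuous, compactly supported functions $0\le\chi_1\le\chi_2\le\cdots$ with $\lim_j\chi_j\ge g$ and $\int\chi_j\le\int g+\varepsilon$. Put
\[
g_j(y)\triangleq\chi_j(y)+\varepsilon(1+\|y\|^2)^{-n/2}.
\]
The last term is integrable on $\R^r$ because $n>r$. Fix $\varepsilon$ so small that $M\sup_j\int g_j<\int\Se g$. We have $g_j(y)^{-\eta}\le\varepsilon^{-\eta}(1+\|y\|^2)^{p/2}$. Dominated convergence therefore shows that $\lim_j\Se g_j\ge\Se g$ and that $\Me(g_j(y+Gu))$ is continuous in $u$. Apply monotone convergence, first in $j$ and then along a countable dense set of inputs. This gives an index $j$ and a finite set $\mathcal U\subset\R^m$ such that
\[
\tilde g(y)\triangleq\max_{u\in\mathcal U}\Me\bigl(g_j(y+Gu)\bigr)\quad\text{satisfies}\quad\textstyle\int\tilde g>M\int g_j.
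\]

\emph{Part 2 (homogeneous costs).} Write $x=(y,s)\in\R^r\times\R^{n-r}$, and define
\[
V(x)\triangleq\|s\|^p\,g_j(y/\|s\|)^{-\eta},\qquad W(x)\triangleq\min_{u\in\mathcal U}\E\,V(y+\|s\|Gu,\,s).
\]
When $\|y\|/\|s\|$ is large, $V(x)=\varepsilon^{-\eta}\|x\|^p$, and we use this formula at $s=0$. Then $V$ and $W$ are continuous, homogeneous of degree $p$, and positive away from the origin. For $s\ne0$, we have $W(x)=\|s\|^p\tilde g(y/\|s\|)^{-\eta}$. The substitution $y=\|s\|z$ gives
\[
|\{V\le1\}|=\int_{\R^r}\int_{\|s\|^n\le g_j(z)}\|s\|^r\,ds\,dz=\Bigl(\int_{\|s\|\le1}\|s\|^r\,ds\Bigr)\int g_j,
\]
and likewise for $W$ and $\tilde g$. Hence $|\{W\le1\}|>M|\{V\le1\}|$. By uniform approximation on the unit sphere, choose $p$-homogeneous functions $V_1\le V$ and $W_1\ge W$, smooth and positive away from the origin, with
\[
\Lambda\triangleq|\{W_1\le1\}|\,/\,|\{V_1\le1\}|>M.
\]

\emph{Part 3 (the drift).} By polar coordinates, $W_1^{-n/p}$ and $\Lambda V_1^{-n/p}$ have the same integral over the unit sphere. Lemma~\ref{lem:moser} gives a diffeomorphism $\Theta$ of the sphere whose Jacobian satisfies $J_\Theta\,(W_1\circ\Theta)^{-n/p}=\Lambda V_1^{-n/p}$. Let $\alpha\triangleq(M/\Lambda)^{1/n}<1$, and define
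\[
f(\lambda\theta)\triangleq\lambda\,b(\theta)\,\Theta(\theta),\qquad b(\theta)\triangleq\alpha\bigl(V_1(\theta)/W_1(\Theta(\theta))\bigr)^{1/p},
\]
for $\lambda\ge0$ and $\|\theta\|=1$. Both $f$ and its inverse are positively homogeneous and smooth away from the origin, so both are Lipschitz. Also, $|\det Df|=b^nJ_\Theta=M$, and
\[
W(f(x))\le W_1(f(x))=\alpha^pV_1(x)\le\alpha^pV(x).
\]

\emph{Part 4 (the controller).} When $f(x_t)=(y,s)$, apply $u_t=\|s\|u$, where $u$ is the first element of $\mathcal U$ attaining the minimum in $W(y,s)$. Choose $\alpha'>1$ with $\alpha'\alpha^p<1$. Continuity and homogeneity give $V(x+v)\le\alpha'V(x)+C\|v\|^p$ for all $x$ and $v$. Thus $\E V(x_{t+1})\le\alpha'\alpha^p\,\E V(x_t)+C\,\E\|v_t\|^p$, and $V$ is comparable to $\|\cdot\|^p$.
\end{proof}

For $n>r$ and any gain with $\E\|G\|^p<\infty$, Propositions~\ref{prop:converse} and~\ref{prop:construct} give
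\begin{equation}\label{eq:sandwich}
\Gamma_{p/n}(G)\ \le\ M_p^*\ \le\ \inf_{0<\eta<p/n}\Gamma_\eta(G).
\end{equation}
The order $p/n$ appears because the $p$th power of the radius of a ball is proportional to the $(p/n)$th power of its volume. It remains to compute $\Gamma_\eta(G)$.

\section{Independent Gains}\label{sec:independent}

The control capacity of order $\eta$ of a scalar gain $\beta$ is
\[
\Cc_\eta(\beta)\triangleq\sup_{d\in\R}\bigl(-\log\|1-d\beta\|_\eta\bigr).
\]
It was introduced in \cite{ranade} for $\eta\ge0$, and we use the same formula for $\eta\in(-1,0)$. We first reduce the problem to a single channel.

\begin{lem}\label{lem:product}
Let $G=\operatorname{diag}(\beta_1,\dots,\beta_m)$, where the $\beta_i$ are independent and have densities and finite moments of all positive orders. Then $\prod_i e^{\Cc_\eta(\beta_i)}\le\Gamma_\eta(G)\le\prod_i\Gamma_\eta(\beta_i)$.
\end{lem}

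\begin{proof}
By iterated conditioning, $\Se g$ is at most the result of applying the $m$ scalar operators in succession, each in its own variable. This gives the upper bound. For the lower bound, let $\gamma(z)\triangleq\min(|z|^{-1+\varepsilon},|z|^{-1-\varepsilon})$, where $0<\varepsilon<1$. This function is integrable, and $\gamma(zz')\ge\gamma(z)\gamma(z')$. With $g(y)=\prod_i\gamma(y_i)$ and $u_i=-d_iy_i$, we obtain $\Se g\ge g\prod_i\Me(\gamma(1-d_i\beta_i))$ almost everywhere. As $\varepsilon\downarrow0$, the $i$th factor tends to $1/\|1-d_i\beta_i\|_\eta$, by dominated convergence if $\eta>0$ and by monotone convergence if $\eta<0$.
\end{proof}

The lower bound uses a test function with a single peak and a linear controller. The next lemma shows that, for uniform noise, no other choice does better. Its limiting case $\sigma=1$, $\eta<0$ is the sharp inequality of \cite{grafakos} for the uncentered Hardy--Littlewood maximal function.

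\begin{lem}\label{lem:uniform}
If $\beta$ is uniform on $[1-\sigma,1+\sigma]$ with $0<\sigma<1$, then $\Gamma_\eta(\beta)=e^{\Cc_\eta(\beta)}$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:product}, only the upper bound is needed. Let $k\triangleq(1-\sigma)/(2\sigma)$.

\emph{Part 1 (constants).} For $\tau>0$ with $1+\eta\tau(1+k)>0$, define
\begin{equation}\label{eq:abN}
a\triangleq(1+\eta\tau(1+k))^{1/\eta},\qquad b\triangleq(1+\eta\tau k)^{1/\eta},\qquad N\triangleq(1+k)a+kb.
\end{equation}
The quantity $\tau N-a-b=a(\tau(1+k)-1)+b(\tau k-1)$ is negative for small $\tau$. If $\eta>0$, it is positive at $\tau=1/k$. If $\eta<0$, it tends to $+\infty$ as $\tau(1+k)\uparrow1/|\eta|$, since $1/|\eta|>1$, $a\to\infty$, and $b$ stays bounded. So we can fix $\tau$ with
\begin{equation}\label{eq:tau}
\tau N=a+b.
\end{equation}
Then $a^{1+\eta}+b^{1+\eta}=a+b+\eta\tau N=(1+\eta)(a+b)$. For $d\triangleq(a+b)/(2\sigma N)$, the variable $1-d\beta$ is uniform on $[-b/N,a/N]$, and hence $\E|1-d\beta|^\eta=N^{-\eta}$. Thus $N\le e^{\Cc_\eta(\beta)}$, and it suffices to show that $\int\Se g\le N\int g$ for integrable $g\ge0$.

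\emph{Part 2 (level sets).} Fix $\lambda>0$, and define the functions
\[
\psi\triangleq\frac{1-(g/\lambda)^{-\eta}}{\eta},\qquad\Psi\triangleq(\psi+\tau(1+k))_++(\psi+\tau k)_+ .
\]
Since $\psi\le g/\lambda-1$, the positive part of $\psi$ is integrable. Call a bounded open interval $I$ \emph{good} if $\int_I\psi>0$. Let $I^*$ be the closed interval obtained by extending $I$ by $k|I|$ at each end. For $u\ne0$, the point $y+\beta u$ is uniform on an interval $I$ with $y\in I^*$, and $\Me(g(y+\beta u))>\lambda$ exactly when $I$ is good. Therefore,
\[
\{\Se g>\lambda\}\subset\{g>\lambda\}\cup\bigcup_{I\text{ good}}I^*.
\]
We claim that every finite family of good intervals with union $U$ satisfies
\begin{equation}\label{eq:cover}
\tau\,\Bigl|\bigcup I^*\Bigr|\le\int_U\Psi .
\end{equation}
By summing over components, we may assume that $U$ is connected. Discard any interval contained in another, which changes neither side. Number the rest $I_1,I_2,\dots$, so that both their left and their right endpoints increase. Let $I_i^*$ reach farthest to the left and $I_j^*$ farthest to the right. Then $i\le j$, since $i>j$ would force both $|I_i|>|I_j|$ and $|I_j|>|I_i|$.

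If $i=j$, put $U_1=U_2=I_i$. Otherwise, take a shortest chain from $I_i$ to $I_j$ in which the indices increase and consecutive intervals intersect. No point lies in three members of this chain. Let $U_1$ be its union and $U_2$ the set covered twice. In both cases,
\[
\int_{U_1}\psi+\int_{U_2}\psi>0,\qquad\Bigl|\bigcup I^*\Bigr|\le|U_1|+k(|I_i|+|I_j|)\le(1+k)|U_1|+k|U_2|.
\]
Hence $\tau|\bigcup I^*|\le\int_{U_1}(\psi+\tau(1+k))+\int_{U_2}(\psi+\tau k)$, which proves \eqref{eq:cover}.

On $\{g>\lambda\}\setminus U$ we have $\Psi\ge\tau$, and $U\subset\bigcup I^*$. So \eqref{eq:cover} gives $\tau|\{g>\lambda\}\cup\bigcup I^*|\le\int\Psi$. Any union of nondegenerate closed intervals agrees, up to a countable set, with a countable subunion. Passing to the limit yields $\tau|\{\Se g>\lambda\}|\le\int\Psi$.

\emph{Part 3 (integration).} At a point where $0<g<\infty$, substitute $\lambda=gz$ to find
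\[
\int_0^\infty\Psi\,d\lambda=g\int_0^a\frac{a^\eta-z^\eta}{\eta}\,dz+g\int_0^b\frac{b^\eta-z^\eta}{\eta}\,dz=\frac{a^{1+\eta}+b^{1+\eta}}{1+\eta}\,g=\tau Ng.
\]
Where $g=0$, we have $\Psi=0$. Integrating the level-set bound over $\lambda$ gives $\int\Se g\le N\int g$.
\end{proof}

For other noise distributions, including the Gaussian, a simpler covering is sharp to leading order.

\begin{lem}\label{lem:unimodal}
Let $\beta=1+\sigma\omega$, where $\sigma>0$ and $\omega$ has an even density that is nonincreasing on $(0,\infty)$. For all $\eta>0$ and $A>0$,
\[
\Gamma_\eta(\beta)\le1+\frac{2A+1/\sigma}{\|\omega1_{|\omega|\le A}\|_\eta}.
\]
\end{lem}

\begin{proof}
Let $\phi$ be the density of $\omega$ multiplied by $1_{[-A,A]}$. Fix an integrable $g\ge0$ and $\lambda>0$. Call a pair $(y,s)$ with $s>0$ \emph{good} if $\int g(z)^{-\eta}\phi((z-y)/s)\,dz<s\lambda^{-\eta}$. If $\Me(g(x+\beta u))>\lambda$ and $u\ne0$, then $(x+u,\sigma|u|)$ is good. So $\{\Se g>\lambda\}$ is covered by $\{g>\lambda\}$ and the intervals $[y-s/\sigma,y+s/\sigma]$ of the good pairs.

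From a finite family of good pairs, select greedily, in order of decreasing $s$, pairs $(y_j,s_j)$ for which the intervals $[y_j-As_j,y_j+As_j]$ are disjoint. Every pair in the family satisfies $s\le s_j$ and $|y-y_j|\le2As_j$ for some $j$. Thus the intervals $[y-s/\sigma,y+s/\sigma]$ of the family cover a set of measure at most $2(2A+1/\sigma)S$, where $S\triangleq\sum_js_j$.

Let $g^*$ be the symmetric decreasing rearrangement of $g$. The function $\sum_j\phi((\cdot-y_j)/s_j)$ is equimeasurable with $\phi(\cdot/S)$. The Hardy--Littlewood rearrangement inequality then gives $\int g^*(z)^{-\eta}\phi(z/S)\,dz<S\lambda^{-\eta}$, that is,
\[
H(S)\triangleq\Bigl(\int g^*(Sz)^{-\eta}\phi(z)\,dz\Bigr)^{-1/\eta}>\lambda.
\]
Since $H$ is nonincreasing on $(0,\infty)$, we have $S\le|\{H>\lambda\}|$. Pass to the family of all good pairs and integrate over $\lambda$ to obtain
\[
\int\Se g\le\int g+2(2A+1/\sigma)\int_0^\infty H.
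\]
Finally, let $\nu\triangleq\|\omega1_{|\omega|\le A}\|_\eta$, and let $X$ have density $|z|^\eta\phi(z)/\nu^\eta$. Then
\[
\nu H(S)=\Me\bigl(|X|g^*(SX)\bigr)\le\E\bigl(|X|g^*(SX)\bigr),
\]
so $\int_0^\infty H\le(2\nu)^{-1}\int g$.
\end{proof}

\begin{thm}\label{thm:independent}
Let $G=\operatorname{diag}(\beta_1,\dots,\beta_m)$ have independent entries, and let $p>0$.
\begin{enumerate}
\item[(a)] Suppose that $\beta_i$ is uniform on $[1-\sigma_i,1+\sigma_i]$, with $0<\sigma_i<1$. If $n>m$, then
\begin{equation}\label{eq:main}
\log M_p^*=\sum_{i=1}^m\Cc_{p/n}(\beta_i).
\end{equation}
For any $n\ge m$, the following hold under Assumptions \ref{as:noise}--\ref{as:control}. If $\log M>\sum_i\Cc_{p/n}(\beta_i)$, then $\E\|x_T\|^p$ grows at least exponentially. If $\log M>\sum_i\Cc_0(\beta_i)$, then $\Pp(x_T\in\B_R)$ decays exponentially for every $R$.
\item[(b)] Suppose that $n>m$ and $\beta_i=1+\sigma_i\omega_i$ with $\sigma_i>0$, where each $\omega_i$ has a fixed even density, nonincreasing on $(0,\infty)$, and all moments finite. Then $M_p^*$ is finite. As $\max_i\sigma_i\to0$,
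\[
\log M_p^*=\sum_i\Cc_{p/n}(\beta_i)+o(1)=-\sum_i\log\bigl(\sigma_i\|\omega_i\|_{p/n}\bigr)+o(1).
\]
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Part (a).} Lemmas~\ref{lem:product} and~\ref{lem:uniform} give $\log\Gamma_\eta(G)=\sum_i\Cc_\eta(\beta_i)$. The function $(\eta,d)\mapsto\|1-d\beta_i\|_\eta$ is positive and continuous on $(-1,\infty)\times\R$. It tends to infinity as $|d|\to\infty$, locally uniformly in $\eta$. Hence $\Cc_\eta(\beta_i)$ is continuous in $\eta$, including at $\eta=0$. Now \eqref{eq:main} follows from \eqref{eq:sandwich}. The other two claims follow from Proposition~\ref{prop:converse}, with $\eta$ slightly below $p/n$ and slightly below $0$, respectively.

\emph{Part (b).} Combine \eqref{eq:sandwich} with Lemmas~\ref{lem:product} and~\ref{lem:unimodal}, and take $d=1$ in the definition of $\Cc_{p/n}$. For $0<\eta<p/n$ and $A>0$, this gives
\[
\prod_i\frac1{\sigma_i\|\omega_i\|_{p/n}}\le\prod_ie^{\Cc_{p/n}(\beta_i)}\le M_p^*\le\prod_i\Bigl(1+\frac{2A+1/\sigma_i}{\|\omega_i1_{|\omega_i|\le A}\|_\eta}\Bigr).
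\]
Multiply by $\prod_i\sigma_i$. Then let $\max_i\sigma_i\to0$, $A\to\infty$, and $\eta\uparrow p/n$, in this order.
\end{proof}

For linear systems, the logarithm of the mean-square threshold is $\sum_i\Cc_2(\beta_i)$ \cite{elia,xiao}. Allowing nonlinear drifts replaces the order $2$ by $2/n$. For small Gaussian noise, this raises the threshold by less than the factor $\|\omega\|_2/\|\omega\|_0\approx1.89$ per channel.

\section{A Shared Gain}\label{sec:shared}

The situation changes when one gain multiplies all inputs, as happens when the whole input vector passes through one fading link. The gain then spreads the next state along a line, and the controller chooses the direction of this line.

\begin{thm}\label{thm:shared}
Let $G=\beta I_m$, where $n>m\ge2$, $p>0$, and $\E|\beta|^p<\infty$. Then
\[
M_p^*=\Pp(\beta=0)^{-n/p}.
\]
In particular, if $\beta\ne0$ almost surely, then for every $M>0$ there is a bi-Lipschitz drift with Jacobian $M$ for which a state feedback keeps the $p$th moment bounded, in the sense of Proposition~\ref{prop:construct}.
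\end{thm}

\begin{proof}
Let $\pi_0\triangleq\Pp(\beta=0)$ and $\eta>0$. For all $g$, $y$, and $u$, we have $\E g(y+\beta u)^{-\eta}\ge\pi_0\,g(y)^{-\eta}$. Hence $\Gamma_\eta(G)\le\pi_0^{-1/\eta}$.

Conversely, let $E\subset\R^2$ be the null set of Lemma~\ref{lem:nikodym}. Let $g$ be $\infty$ on $E\times\R^{m-2}$ and equal to the standard Gaussian density elsewhere, so that $\int g=1$. For almost every $y$, there is a $u$ such that $g(y+bu)=\infty$ for all $b\ne0$. At these points, $\Se g(y)\ge\pi_0^{-1/\eta}g(y)$. Thus $\Gamma_\eta(G)=\pi_0^{-1/\eta}$, and the claims follow from \eqref{eq:sandwich} and Proposition~\ref{prop:construct}.
\end{proof}

Linear systems do have a finite threshold here. Suppose that $\beta$ has mean one and variance $s^2>0$, and let $B\triangleq[I_m\ 0]^\top$. Mean-square stabilizability of the drift $Ax$ requires a matrix $P\succ0$ satisfying the standard Riccati inequality
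\[
P\succeq A^\top\bigl(P-(1+s^2)^{-1}PB(B^\top PB)^{-1}B^\top P\bigr)A.
\]
Taking determinants gives $|\det A|\le(1+s^{-2})^{m/2}$. Theorem~\ref{thm:shared} also shows that the first two moments of the noise, which are all that the Riccati design in \cite{patel} uses, do not determine the nonlinear threshold. An on--off gain and a Gaussian gain can have the same mean and variance, yet the threshold is finite for the first and infinite for the second.

\section{Risk-Aware Cost with a Shared Gain}\label{sec:cost}

When no threshold exists, the remaining question is how fast the cost must grow with $M$. We study this for the fully actuated system
\begin{equation}\label{eq:full}
x_{t+1}=f(x_t)+\beta_tu_t+v_t,\qquad x_t,u_t\in\R^n,
\end{equation}
where $\beta_t$ is uniform on $[\frac12,\frac32]$, $x_0$ and $v_t$ are uniform on $\B_1$, and all of these are independent. We use the long-run average of the criterion in \cite{patel}, with identity weights:
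\begin{equation}\label{eq:cost}
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E\bigl(\|x_t\|^2+\|u_t\|^2+\varrho_t\bigr),\qquad\varrho_t\triangleq\operatorname{tr}\operatorname{cov}(x_{t+1}\mid x_0,u_0,\dots,x_t,u_t).
\end{equation}
Here $\varrho_t=\|u_t\|^2/12+\E\|v_t\|^2$. Let $\J_n(M)$ be the infimum of \eqref{eq:cost} over all quasi-cone-bounded, $M$-expanding maps $f$ and all controllers satisfying Assumption~\ref{as:control}. We give one tool for upper bounds and one for lower bounds.

\begin{lem}\label{lem:trap}
Let $Y\subset\B_R$ be open, and let $K$ be compact with $\B_1\subset K\subset\B_R$. Suppose that a Borel map $u:Y\to\R^n$ satisfies $y+[\frac12,\frac32]u(y)+\B_1\subset K$ for all $y\in Y$. Then $\J_n(M)\le7R^2$ for every $M<|Y|/|K|$.
\end{lem}

\begin{proof}
Partition $\R^n$ into a grid of half-open cubes. If the grid is fine enough, fewer cubes meet $M^{1/n}K$ than are contained in $Y$. Let $\pi$ be a bijection of $\R^n$ that permutes finitely many cubes by translations and sends each cube of the first kind to one of the second kind. Then $f(x)\triangleq\pi(M^{1/n}x)$ is $M$-expanding and maps $K$ into $Y$. It differs from a linear map by a bounded function, so it is quasi-cone-bounded. The feedback $u_t=u(f(x_t))$ keeps $x_t\in K$, and $\|u_t\|\le2R$.
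\end{proof}

For $w\ge0$ on $\R^n$, define $\mathcal N_Rw(y)\triangleq\sup_{\|u\|\le R}\E\,w(y+\beta_0u+v_0)$. For $q\ge1$, let $A_q(R)$ be the least constant such that $\int(\mathcal N_Rw)^q\le A_q(R)\int w^q$ for all $w$.

\begin{lem}\label{lem:entropy}
Let $\Phi:[0,\infty)\to(0,\infty)$ be concave and nondecreasing. Suppose that, for some $q\ge1$, we have $A_q(R)\le\Phi(R^2)$ for all $R\ge2$. If $\J_n(M)$ is finite, then $M\le16\,\Phi(4+\J_n(M))$.
\end{lem}

\begin{proof}
Fix a drift and a controller with finite cost $J$. Each $x_t$ has a bounded density $\mu_t$ and a finite second moment, so its differential entropy $h_t\triangleq-\E\log\mu_t(x_t)$ is finite.

Fix $t$, and put $R^2\triangleq4+\E\|u_t\|^2$ and $w\triangleq\mu_{t+1}^{1/q}$. Let $\kappa$ be the least positive integer with $\|u_t\|\le2^\kappa R$. Since $\Pp(\kappa>j)\le4^{-j}$, we have $\E\kappa\le4/3$. Define $g\triangleq\sum_{j\ge1}8^{-j}(\mathcal N_{2^jR}w)^q$. Concavity gives $\Phi(4^jR^2)\le4^j\Phi(R^2)$, so $\int g\le\Phi(R^2)$. Jensen's inequality, applied conditionally on $(x_t,u_t)$, yields
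\[
-h_{t+1}=q\,\E\log w(x_{t+1})\le\E\log\bigl(\mathcal N_{2^\kappa R}w(f(x_t))\bigr)^q\le\E\log g(f(x_t))+\log16.
\]
A second application yields
\[
\E\log g(f(x_t))+h_t=\E\log\frac{g(f(x_t))}{\mu_t(x_t)}\le\log\int g\circ f\le\log\frac{\Phi(R^2)}M.
\]
Therefore, $h_{t+1}-h_t\ge\log M-\log\bigl(16\,\Phi(4+\E\|u_t\|^2)\bigr)$. Since $\E\|x_T\|^2=O(T)$, the Gaussian bound on entropy gives $h_T\le C\log(T+2)$. Average over $t<T$, use the concavity of $\log\Phi$, and let $T\to\infty$. This gives $M\le16\,\Phi(4+J)$, and we let $J$ decrease to $\J_n(M)$.
\end{proof}

To bound $A_q(R)$, we use the Kakeya maximal function. For a unit vector $e$, let $w_\delta^*(e)$ be the supremum of the averages of $w\ge0$ over the $\delta$-neighborhoods of unit segments parallel to $e$. Consider the following statement.
\begin{quote}
$(\mathrm K_n)$\quad For every $\varepsilon>0$, there are $q\in[1,\infty)$ and $C$ such that $\int_{S^{n-1}}(w_\delta^*)^q\le C\delta^{-\varepsilon}\int_{\R^n}w^q$ for all $w\ge0$ and $\delta\in(0,1]$.
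\end{quote}
The Kakeya maximal conjecture asserts this with $q=n$. The statement $(\mathrm K_3)$ is known (Lemma~\ref{lem:wz}). The next proof follows Tao's passage from Kakeya to Nikodym estimates \cite{tao}. It uses the map $\Pi(z',z_n)\triangleq(z'/z_n,1/z_n)$, which is an involution of the half-space $z_n>0$ and satisfies
\begin{equation}\label{eq:projective}
\Pi\bigl((y',0)+b(u',u_n)\bigr)=(u'/u_n,0)+(bu_n)^{-1}(y',1)\qquad(b,u_n>0).
\end{equation}

\begin{lem}\label{lem:projective}
If $(\mathrm K_n)$ holds, then for every $\varepsilon>0$ there are $q$ and $C$ such that $A_q(R)\le CR^\varepsilon$ for all $R\ge2$.
\end{lem}

\begin{proof}
Inputs whose norm is below a large fixed constant contribute at most a multiple of the average of $w$ over a ball of fixed radius. Classify the other inputs by the index $i$ of a largest coordinate, its sign, and the power of two $L\le R$ with $L\le|u_i|<2L$. It suffices to prove the bound $CL^\varepsilon$ for each class and sum. After a symmetry and a dilation, the operator for one class is
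\[
\mathcal N'w(y)\triangleq\sup\bigl\{\E\,w(y+\beta_0u+v_0/L):\ \max_i|u_i|=u_n\in[1,2]\bigr\}.
\]
Let $y=(y',0)$ with $\|y'\|\le1$. The point $y+\beta_0u+v_0/L$ has density at most $CL^{n-1}$. It lies within $1/L$ of the segment $y+[\frac12,\frac32]u$, and inside a fixed compact convex subset $\Omega$ of the half-space. The map $\Pi$ is bi-Lipschitz on $\Omega$. By \eqref{eq:projective}, it sends the segment to a segment of bounded length parallel to $(y',1)$. Hence
\[
\mathcal N'w(y',0)\le C\,\bigl((w1_\Omega)\circ\Pi\bigr)^*_{C/L}\bigl((y',1)/\|(y',1)\|\bigr).
\]
By $(\mathrm K_n)$, we get $\int_{\|y'\|\le1}(\mathcal N'w(y',0))^q\,dy'\le CL^\varepsilon\int_\Omega w^q$. Apply this to every translate of $w$ and integrate over the translations to obtain $\int(\mathcal N'w)^q\le CL^\varepsilon\int w^q$.
\end{proof}

\begin{thm}\label{thm:cost}
For the system \eqref{eq:full} and the cost \eqref{eq:cost}, the following hold.
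\begin{enumerate}
\item[(a)] $\J_1(M)$ is finite for $M<\sqrt{13}$ and infinite for $M>\sqrt{13}$.
\item[(b)] For each $n\ge2$, there is a constant $C_n$ such that $\J_n(M)\le e^{C_nM}$ for all $M\ge1$.
\item[(c)] There is a $c>0$ such that $\J_2(M)\ge e^{cM}$ for all large $M$.
\item[(d)] If $n\ge2$ and $(\mathrm K_n)$ holds, then $\log\J_n(M)/\log M\to\infty$ as $M\to\infty$. In particular, this holds for $n=3$.
\item[(e)] If $\log\J_n(M)/\log M\to\infty$ for every $n\ge2$, then, for every $d$, each compact subset of $\R^d$ that contains a unit segment in every direction has Minkowski dimension $d$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Part (a).} We have $\min_d\E(1-d\beta_0)^2=1/13$, attained at $d=12/13$. For $M<\sqrt{13}$, use $f(x)=Mx$ and $u_t=-\frac{12}{13}Mx_t$. For $M>\sqrt{13}$, apply Theorem~\ref{thm:independent}(a) with $n=m=1$ and $p=2$.

\emph{Part (b).} We use a classical family of overlapping segments (see \cite{wolff}) and the disjointness of their extensions, as in \cite{fefferman}. First let $n=2$. For an integer $N\ge1$, put $R\triangleq2^{N+2}$ and
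\[
\ell_a(s)\triangleq\sum_{j=1}^Na_j2^{-j}(s-j/N),\qquad a\in\{0,1\}^N.
\]
Each slope $\ell_a'$ lies in $[0,1]$. Define
\begin{align*}
Y&\triangleq\bigl\{(Rs,R\ell_a(s)+z):\ a\in\{0,1\}^N,\ \tfrac54<s<\tfrac32,\ |z|<\tfrac12\bigr\},\\
K&\triangleq\bigl\{(Rs,R\ell_a(s)+z):\ a\in\{0,1\}^N,\ -\tfrac1R\le s\le1+\tfrac1R,\ |z|\le3\bigr\}.
\end{align*}
Both sets lie in $\B_{CR}$, and $\B_1\subset K$.

For $s>\frac54$, the numbers $c_j\triangleq2^{-j}(s-j/N)$ satisfy $c_j\ge2c_{j+1}$. Thus $c_j-\sum_{i>j}c_i\ge c_N\ge1/R$. So the $2^N$ strips forming $Y$ are disjoint, and $|Y|=R^2/16$. On the strip indexed by $a$, take $u=-\frac23Rs\,(1,\ell_a')$. This input moves the point parallel to its line, to the parameter $s(1-2\beta_0/3)\in[0,1]$. Adding a vector of $\B_1$ leaves the result in $K$.

To bound $|K|$, suppose that $|s-i/N|\le1/N$ for some $i\in\{0,\dots,N\}$. Then $\sum_{j>i}2^{-j}|s-j/N|\le3\cdot2^{-i}/N$. So the vertical section of $K$ at $Rs$ is covered by $2^i$ intervals of length $6R2^{-i}/N+6$. It follows that
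\[
|K|\le\sum_{i=0}^N\frac{2R}N\Bigl(\frac{6R}N+6\cdot2^i\Bigr)\le\frac{30R^2}N.
\]
Hence $|Y|/|K|\ge N/480$. For $n>2$, use $Y\times(-1,1)^{n-2}$ and $K\times[-2,2]^{n-2}$, whose ratio is at least $2^{2-n}N/480$. Apply Lemma~\ref{lem:trap} with the least $N$ for which this bound exceeds $M$.

\emph{Part (c).} Take $L\triangleq\lceil2\pi R\rceil$ equally spaced directions in the plane. Every $u\in\B_R$ is within distance $1$ of a vector $\bar u$ in one of these directions. Let $\bar w(y)$ be the average of $w$ over $y+\B_3$. With the operator $\mathcal M_L$ of Lemma~\ref{lem:katz},
\[
\E\,w(y+\beta_0u+v_0)\le9\,\E\,\bar w(y+\beta_0\bar u)\le27\,\mathcal M_L\bar w(y).
\]
Thus $A_3(R)\le C\log(2+R^2)$, and Lemma~\ref{lem:entropy} gives $M\le C\log(6+\J_2(M))$.

\emph{Part (d).} For each $\varepsilon\in(0,2]$, Lemmas~\ref{lem:entropy} and~\ref{lem:projective} give $M\le C_\varepsilon(5+\J_n(M))^{\varepsilon/2}$.

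\emph{Part (e).} We use products and a projective map, as Keleti \cite{keleti} does for the extension of line segments. Suppose that a set $S_0\subset\R^d$ of the stated kind has lower Minkowski dimension less than $d$. Then, for some $\alpha>0$, its $\delta$-neighborhood has measure at most $\delta^\alpha$ along a sequence $\delta\to0$. Choose an integer $j\ge2$ with $j\alpha\ge2$, and put $n\triangleq jd$ and $S\triangleq S_0^j$. The set $S$ contains a unit segment in every direction of $\R^n$. Along the sequence, its $\delta$-neighborhood has measure at most $\delta^2$.

For $\|y'\|\le1$, the last coordinate on a unit segment of $S$ parallel to $(y',1)$ covers an interval of length at least $1/\sqrt2$. It therefore covers one of finitely many intervals $[i/3,(i+1)/3]$ with $i$ an integer. One such interval occurs for a set $\Xi$ of values $y'$ with positive outer measure. Dilate $S$ by $4$ and translate it so that this interval becomes $[\frac23,2]$. Let $S'$ be the image under $\Pi$ of the part whose last coordinate lies in $[\frac23,2]$. By \eqref{eq:projective}, for each $y'\in\Xi$ there is a vector $u_{y'}$ with
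\[
(y',0)+[\tfrac12,\tfrac32]u_{y'}\subset S'.
\]
Since $\Pi$ is Lipschitz on compact subsets of the half-space, the $2\delta$-neighborhood of $S'$ has measure at most $C\delta^2$.

Let $R\triangleq1/\delta$ and $K\triangleq(RS'+\B_2)\cup\B_1$, so that $|K|\le CR^{n-2}$. Let $Y$ be the union of the open unit balls centered at $R(y',0)$, where $y'$ ranges over a maximal $2\delta$-separated subset of $\Xi$. These balls are disjoint, and $|Y|\ge cR^{n-1}$. On each ball, take $u=Ru_{y'}$. Lemma~\ref{lem:trap} gives $\J_n(cR)\le CR^2$ along a sequence $R\to\infty$, which contradicts the hypothesis.
\end{proof}

Unlike the drifts in Proposition~\ref{prop:construct}, those in Lemma~\ref{lem:trap} are piecewise affine and may be discontinuous. The lower bounds hold for all Borel $M$-expanding drifts. Their proof bounds the average of $\E\|u_t\|^2$, and hence the average of $\E\varrho_t$. So, for $n=2$ and large $M$, the variance term alone is at least $e^{cM}$ for every controller with finite cost, regardless of the weight placed on it in the design.

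\section{Numerical Example}\label{sec:example}

Consider two states and one input whose gain is uniform on $[\frac12,\frac32]$. By the proof of Lemma~\ref{lem:uniform}, the threshold is the number $N$ determined by \eqref{eq:abN}--\eqref{eq:tau} with $k=\frac12$ and $\eta=p/2$.
\begin{center}
\begin{tabular}{c|cccc}
$p$ & $4$ & $2$ & $1$ & $p\downarrow0$\\\hline
$M_p^*$ & $\sqrt{13}\approx3.61$ & $2+\sqrt5\approx4.24$ & $\approx4.84$ & $\approx6.01$
\end{tabular}
\end{center}
The mean-square threshold for linear systems is $\sqrt{13}$. At $M=4$, no linear system is mean-square stabilizable. Some bi-Lipschitz system is, although its fourth moment diverges under every controller. At $M=5$, the mean of $\|x_T\|$ diverges for every system and controller satisfying Assumptions \ref{as:noise}--\ref{as:control}, and so does its conditional value-at-risk at every level. At $M=7$, every quantile of $\|x_T\|$ diverges. With three states and two inputs that share this gain, the threshold is infinite for every $p$.

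\section{Conclusion}\label{sec:conclusion}

For volume-expanding systems with a linearly entering input, the uncertainty threshold principle extends to nonlinear drifts when the channel gains are independent and uniform or Gaussian. It fails when such a gain is shared by two or more inputs, and in the fully actuated model the cost is then tied to Kakeya-type geometry. Several questions remain. We do not know whether \eqref{eq:main} is exact for Gaussian gains with a fixed small variance. Our limitation does not cover correlation between $\tilde A_t$ and $G_t$, or drifts that are unstable but contract volume. Deciding whether a given drift below the threshold can be stabilized is a separate problem.

\section*{Appendix}

The following results are known. We state them in the forms used above.

\begin{lem}[Vitali--Carath\'eodory; see {\cite[Ch.~2]{rudin}}]\label{lem:vc}
Let $g:\R^r\to[0,\infty]$ be Borel and integrable, and let $\varepsilon>0$. There is a lower semicontinuous $\bar g\ge g$ with $\int\bar g\le\int g+\varepsilon$. It is the increasing limit of nonnegative continuous functions with compact support.
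\end{lem}

\begin{lem}[Moser \cite{moser}]\label{lem:moser}
Let $n\ge2$, and let $\mu$ and $\nu$ be smooth positive functions on $S^{n-1}$ with equal integrals. There is a smooth diffeomorphism $\Theta$ of $S^{n-1}$ whose Jacobian satisfies $J_\Theta\cdot(\nu\circ\Theta)=\mu$.
\end{lem}

\begin{lem}[Nikodym sets \cite{nikodym,falconer}]\label{lem:nikodym}
There is a Borel set $E\subset\R^2$ of measure zero such that almost every $y\in\R^2$ lies on a line whose other points all belong to $E$.
\end{lem}

\begin{lem}[Str\"omberg \cite{stromberg}, Katz \cite{katz}; see {\cite[eq.~(1.4)]{demeter}}]\label{lem:katz}
Given $L\ge2$ directions in the plane, let $\mathcal M_Lw(y)$ be the supremum of the averages of $w\ge0$ over segments centered at $y$ in these directions. Then $\int(\mathcal M_Lw)^3\le C\log L\int w^3$, where $C$ is an absolute constant.
\end{lem}

\begin{lem}[Wang and Zahl {\cite[Thm.~1.2]{wangzahl}}]\label{lem:wz}
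For every $\varepsilon>0$, there is a $q_0>1$ such that the following holds for all sufficiently small $\delta$. Let $T_j$ be $\delta$-neighborhoods of unit segments, contained in the unit ball of $\R^3$, with $\delta$-separated directions. If $E_j\subset T_j$ are measurable and $|E_j|\ge\lambda|T_j|$, then $|\bigcup_jE_j|\ge\delta^\varepsilon\lambda^{q_0}\sum_j|T_j|$. Consequently, $(\mathrm K_3)$ holds.
\end{lem}

The last implication is standard. For a measurable set $E$, choose a maximal $\delta$-separated subset of $\{(1_E)_\delta^*>\lambda\}$ and distribute the corresponding tubes among unit balls with bounded overlap. The estimate then bounds the surface measure of this set by $C\delta^{-\varepsilon}\lambda^{-q_0}|E|$. Marcinkiewicz interpolation with the trivial $L^\infty$ bound gives $(\mathrm K_3)$ with $q=q_0+1$.

\end{document}
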